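# The strength of projected triangle inequalities for linear arrangement

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara, Oswald, Reinelt, Schwarz and Traversi found experimentally that a linear program in betweenness variables, whose essential constraints are the projected triangle inequalities, gives nearly exact bounds for Minimum Linear Arrangement on most small benchmark graphs. We prove a worst-case guarantee for this program. On graphs with no $K_h$ minor and arbitrary nonnegative edge weights, the projected triangle inequalities alone have integrality gap $O(\log h)$. In particular, the gap is bounded on planar graphs. This holds even after the constant term of the objective is removed. The order $\log h$ is best possible, also when all the other constraints of their branch-and-cut algorithm are added. With binary variables, the projected triangle inequalities determine the optimum within an absolute constant factor on every graph. The constants we obtain are large.

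**Keywords** Linear arrangement problem · Betweenness variables · Integrality gap · Excluded minors

**Mathematics Subject Classification** 90C27 · 90C57 · 05C83

## 1 Introduction

An *arrangement* of a graph $G=(V,E)$ with $n$ vertices and $m$ edges is a bijection $\psi:V\to\{1,\dots,n\}$. *Minimum Linear Arrangement* (MinLA) asks for the least value $\mathrm{LA}(G)$ of $\sum_{ij\in E}|\psi(i)-\psi(j)|$. The length of an edge is one plus the number of vertices between its ends, so the objective is linear in variables that record betweenness.

Caprara, Oswald, Reinelt, Schwarz and Traversi [4] built a branch-and-cut algorithm on these variables. Their main result is computational: with path and projected triangle inequalities as cutting planes, the root bound equals the optimum on 20 of their 24 instances with at most 100 vertices. Without the projected triangle inequalities the average gap is about 30%. They give no guarantee on the quality of the bound. They also note that their model is not a valid integer formulation, so that binary solutions must be tested and, if necessary, cut off one at a time.

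In this paper we prove guarantees for both the linear and the integer program. The worst-case gap of the linear program on graphs with no $K_h$ minor is $\Theta(\log h)$, whatever the number of vertices. The integer program is within a constant factor of the optimum on all graphs. Both upper bounds use only the projected triangle inequalities, and both hold for $\mathrm{LA}(G)-m$, which is stronger than for $\mathrm{LA}(G)$. To our knowledge, the best published bound on the gap of a polynomially solvable linear relaxation for planar graphs was $O(\log\log n)$ [15], and it concerns $\mathrm{LA}(G)$ only.

Section 2 reviews earlier guarantees and states the results. Section 3 contains the main construction, which turns a family of vertex partitions into an arrangement. In Sect. 4 we derive the bounds and show that the logarithm is necessary.

We end the introduction with some notation. Edges have weights $w_e\ge0$. The *net cost* of an arrangement is $\sum_{ij\in E}w_{ij}(|\psi(i)-\psi(j)|-1)$, and $\mathrm{NET}(G,w)$ is its minimum. Thus $\mathrm{NET}(G,\mathbf 1)=\mathrm{LA}(G)-m$. We write $G\setminus k$ for $G$ with vertex $k$ deleted, and $\delta(U)$ for the set of edges with exactly one end in $U$. Weights and probabilities are extended to sets by summation.

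## 2 Formulations and guarantees

### 2.1 Previous guarantees

The classical relaxation has a length variable for each edge. It requires the shortest-path distances from any vertex to any $q$ others to sum to at least $\lfloor (q+1)^2/4\rfloor$. These are the spreading constraints, or the projected star inequalities of [3]. Rao and Richa [15] proved that the gap is $O(\log n)$ in general and $O(\log\log n)$ on planar graphs, the latter using the decompositions of Klein, Plotkin and Rao [13]. This relaxation gives no guarantee for the net cost. On a cycle, unit lengths are feasible, whereas $\mathrm{LA}(G)-m=n-2$.

For general graphs, semidefinite programming gives an approximation ratio of $O(\sqrt{\log n}\log\log n)$ [5, 8]. Janfaza and Qaempanah [12] recently improved this to $O(\sqrt{\log n})$. They show that replacing the linear order by an arbitrary tournament does not change the optimum, and they report an independent proof of this fact by Denktaş. Their rounding is the random pivoting of [1]. These results do not bound the gap of the linear program of [4].

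### 2.2 The betweenness relaxation

Betweenness variables were used in [6] and [2] before [4] adapted them to sparse graphs. For each edge $ij$ and each $k\notin\{i,j\}$ there is a variable $x_{ikj}=x_{jki}$, meant to equal 1 when $k$ lies between $i$ and $j$. Let $T$ be the set of indices. The net cost is

$$\sum_{ij\in E}w_{ij}\sum_{k\ne i,j}x_{ikj}. \tag{1}$$

Given $x\in[0,1]^T$, let $d_k(i,j)$ be the distance from $i$ to $j$ in $G\setminus k$ when each edge $uv$ has length $x_{ukv}$. It is infinite if there is no path. The *projected triangle inequalities* of [4] say that

$$d_k(i,j)+d_j(i,k)+d_i(j,k)\ge1\qquad\text{for all distinct } i,j,k\in V. \tag{2}$$

This is one linear inequality for each choice of three paths, where each path avoids the corresponding middle vertex. The inequalities hold for all arrangements and are separated by shortest-path computations.

Let $\mathrm{LP}(G,w)$ and $\mathrm{IP}(G,w)$ be the minima of (1) subject to (2) over $[0,1]^T$ and $\{0,1\}^T$, respectively. Then $\mathrm{LP}\le\mathrm{IP}\le\mathrm{NET}$.

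### 2.3 Main results

**Theorem 1** *There is an absolute constant $C$ such that, for every graph $G$ and all weights $w\ge0$:*

*(a) $\mathrm{NET}(G,w)\le C\cdot\mathrm{IP}(G,w)$;*

*(b) if $G$ has no $K_h$ minor, $h\ge3$, then $\mathrm{NET}(G,w)\le C\log h\cdot\mathrm{LP}(G,w)$.*

The bounds persist if the constant $w(E)$ is added to both objectives, or if further valid inequalities are imposed. Hence the root relaxation of [4] has bounded gap on planar graphs, on graphs of bounded genus or treewidth, and on every other proper minor-closed class.

**Theorem 2** *There is $c>0$ such that, for every sufficiently large $h$, some graph $G$ with no $K_h$ minor admits a point $x\in[0,1]^T$ with*

$$\mathrm{LA}(G)-m\ \ge\ c\log h\cdot\Big(m+\sum_{t\in T}x_t\Big)$$

*that satisfies (2), the triangle equations, and the feasibility, path, cycle, star and projected star inequalities of [4].*

## 3 From separator systems to arrangements

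Suppose that each $k\in V$ comes with a partition $\mathcal P_k$ of $V$ having $\{k\}$ as a class. We say that $k$ *separates* $u$ and $v$ if they lie in different classes of $\mathcal P_k$. The partitions form a *separator system* if, among any three distinct vertices, one separates the other two. For $S\subseteq V$ put

$$D_S(u,v):=\{k\in S: k\text{ separates }u\text{ and }v\},\qquad B_S(uv):=D_S(u,v)\setminus\{u,v\}.$$

Note that $D_S(u,v)\subseteq D_S(u,z)\cup D_S(z,v)$ for every $z$. This section proves the following.

**Proposition 1** *For every separator system on $V$,*

$$\mathrm{NET}(G,w)\le 5\cdot10^7\sum_{e\in E}w_e\,|B_V(e)|.$$

A tournament gives a separator system, with the in- and out-neighbourhoods as classes. In that case the inequality holds with constant 1 by [12]. As in [1, 12], we recurse on random pivots, and as in [12] we balance the separators that an edge gains against those it loses. In a general system, however, a pivot may have many classes, and nothing says which belong on the left. We therefore interleave the classes, and we bias the pivots to pay for doing so.

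### 3.1 Pieces and splits

A *piece* $(S,Z,H)$ consists of disjoint sets $S,Z\subseteq V$ with $|Z|\le2$ and a weighted multigraph $H$ on $S\cup Z$. The members of $Z$ are called *hubs*. We require that no hub $z$ separates two vertices of $(S\cup Z)\setminus\{z\}$.

A *layout* of the piece is an arrangement of $H$ in which each hub is first or last. The *value* of the piece is the least net cost of a layout. It is zero if $S=\emptyset$. The *root* piece $(V,\emptyset,G)$ has value $\mathrm{NET}(G,w)$.

**Observation 1** *If a piece has two hubs, every $k\in S$ separates them. For every hub $a$ and every $W\subseteq S$,*

$$\sum_{q\in W}|D_W(a,q)|\ge |W|^2/2. \tag{3}$$

*Proof* For the first claim, apply the definition of a separator system to $k$ and the hubs. For the second, each $q\in W$ belongs to $D_W(a,q)$. Moreover, $a$ does not separate distinct $q,q'\in W$, so $q\in D_W(a,q')$ or $q'\in D_W(a,q)$. □

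A piece with $S\neq\emptyset$ is *split* as follows.

1. Choose a *pivot* $p\in S$ and *discard* some edges. The rules are given in Sect. 3.2.
2. *Reroute* each remaining edge $uv$ with $p\in B_S(uv)$: replace it by edges $up$ and $pv$ of the same weight.
3. For each class $K\ne\{p\}$ of $\mathcal P_p$ meeting $S\cup Z$, form the *child* $(S\cap K,\ (Z\cap K)\cup\{p\},\ H_K)$. Here $H_K$ consists of the resulting edges with both ends in $K\cup\{p\}$.

Every resulting edge lies in exactly one child. By Observation 1 we have $|Z\cap K|\le1$. Since $p$ separates no two vertices of $K$, each child is a piece. The *charge* of the split is the sum of

- $w_e|S|$ for each discarded edge $e$;
- $w_e$ for each rerouted edge $e$;
- $w_e|B_{S\setminus K}(e)|$ for each $K$ and each edge $e$ of $H_K$.

We call the members of $B_{S\setminus K}(e)$ the separators *lost* by $e$. Starting from the root, we split until all pieces have $S=\emptyset$.

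### 3.2 Choice of the pivots

The *senior* hub of a child is the hub inherited from its parent, if there is one, and the pivot otherwise. A second hub is called *junior*.

Consider a piece with senior hub $a$ and $s:=|S|\geq1$. Call $q\in S$ *near* if $|D_S(a,q)|<s/12$, and *far* otherwise. By (3), at most $s/6$ vertices are near. Put $\theta:=1/200$. With probability $\theta$ the pivot is uniform in $S$, and otherwise it is uniform among the far vertices. Its distribution $\mu$ satisfies

$$\mu(q)=\frac{\theta}{s}\quad(q\text{ near}),\qquad \frac1s\le\mu(q)\le\frac{6}{5s}\quad(q\text{ far}). \tag{4}$$

At the root the pivot is uniform.

We discard every edge $e$ that is incident to a hub and has $p\in B_S(e)$, with one exception. If $e$ joins the senior hub to a vertex of $S$ and $p$ is near, then $e$ is kept, and hence rerouted. No other edge is discarded.

**Proposition 2** *Let a piece have senior hub $a$, and let $q\in S$. Follow the chain of pieces with hub $a$ that starts there, for as long as $q\in S$. The expected sum of $\eta(q):=|D_S(a,q)|/|S|$ along the chain is at most 24.*

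*Proof* The hub $a$ is senior throughout the chain. Consider one split, and let $S'$ be the set of non-hub vertices of the child with hub $a$. A vertex $k\in S$ is missing from $S'$ exactly when $p\in D_S(a,k)$. Let $\xi:=\mu(D_S(a,q))$ be the probability that $q$ is missing. Write $\eta=\eta(q)$, and let $\eta'$ be its next value, taken to be zero if $q\notin S'$.

Put $X:=1-|S'|/s\in[0,1]$, and let $F$ be the set of far vertices. By (3) and (4),

$$\mathbb E X=\frac1s\sum_{k\in S}\mu(D_S(a,k))\ge\frac1{s^2}\sum_{k\in F}|D_F(a,k)|\ge\frac{25}{72}>\frac13 .$$

If $k$ is near, the event $\mathcal E_k:=\{k,q\in S'\}$ fails with probability at most $\frac1{10}+\xi$. On $\mathcal E_k$ we have $s/|S'|\ge1+X$, and

$$\mathbb E\big[\mathbf 1_{\mathcal E_k}(1+X)\big]\ge\frac43-2\Big(\frac1{10}+\xi\Big)=\frac{17}{15}-2\xi .$$

By (4), $D_S(a,q)$ has at most $s\xi$ far members. The number of its near members is therefore between $s(\eta-\xi)$ and $s$. Summing over them gives $\mathbb E\eta'\ge\frac{17}{15}(\eta-\xi)-2\xi$, that is,

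$$2\eta\le15(\mathbb E\eta'-\eta)+47\xi .$$

Now sum along the chain and take expectations. The differences telescope to a nonpositive number. The expected sum of the $\xi$ is 1, since $q$ leaves exactly once. Hence the expected sum of the $\eta$ is at most $47/2$. □

**Proposition 3** *The expected total charge of all splits is at most $702\cdot481\sum_{e\in E}w_e|B_V(e)|$.*

*Proof* The pivots do not depend on the edges, so we can treat each edge separately. The *cost* of an edge $e$ of a piece is the expected charge, per unit of weight, generated from then on by $e$ and by the edges descending from it. Put $b:=|B_S(e)|$. We prove by induction on $|S|$ that the cost is at most

1. $b$, if $e$ joins two hubs;
2. $700b$, if $e$ joins the senior hub to a vertex of $S$;
3. $702b$, if $e$ joins the junior hub to a vertex of $S$;
4. $702\cdot481\,b$, if both ends of $e$ are in $S$.

The case $S=\emptyset$ is trivial. We use the induction hypothesis in the following form. If a split of a piece passes an edge $e'$ to a child in which $e'$ is incident to a hub, then the lost separators of $e'$ and its cost in the child total at most $702|B_S(e')|$.

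*Case 1.* By Observation 1, $B_S(e)=S$. The edge is discarded at once, with charge $b$.

*Case 2.* Let $e=aj$ with $a$ senior. The edge follows the chain of pieces with hub $a$ until a pivot lies in $D_S(a,j)$. If that pivot is $j$, then $e$ comes to join two hubs and Case 1 applies. The separators lost by $e$ itself and this possible final charge total at most $b$.

It remains to count the splits whose pivot is some $q\in B_S(e)$. Consider any piece reached by $e$, write $S$ for its set of non-hub vertices, and put $s=|S|$ and $b_S=|B_S(e)|$. A far $q$ causes a charge $s$ with probability at most $6/(5s)$. Since $\eta(q)\ge1/12$, it contributes at most $15\eta(q)$.

A near $q$ is chosen with probability $\theta/s$ and replaces $e$ by $aq$ and $qj$. We have $B_S(aq)=D_S(a,q)\setminus\{q\}$ and $B_S(qj)\subseteq D_S(a,q)\cup B_S(e)$. Including the unit charge for rerouting, the resulting cost is at most $702(2|D_S(a,q)|+b_S)$. By (3),

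$$b_S^2\le2\sum_{q\in B_S(e)}|D_S(a,q)|.$$

So the expected contribution of this piece is at most $(15+4\cdot702\,\theta)\sum_{q\in B_S(e)}\eta(q)$. Applying Proposition 2 to each of the $b$ initial separators bounds the cost by

$$b+24\,(15+4\cdot702\,\theta)\,b\le700b .$$

*Case 3.* Discarding contributes at most $s\,\mu(B_S(e))\le 6b/5$. If $e$ is not discarded, it passes to a child in which it falls under Case 1 or Case 2. This contributes at most $700b$.

*Case 4.* Follow $e=uv$ until a pivot lies in $D_S(u,v)$. If that pivot is $u$ or $v$, then $e$ becomes incident to a hub. The separators lost by $e$ itself and the cost of this ending total at most $702b$.

In a piece reached before this point, let $q\in B_S(e)$ and put $U:=D_S(u,v)\cup D_S(u,q)$. Both $B_S(uq)$ and $B_S(qv)$ lie in $U\setminus\{q\}$, and $q\in U$. So the pivot $q$ causes a cost of at most $2\cdot702|U|$. Every vertex has probability between $\theta/s$ and $6/(5s)$, also at the root. The expected contribution of $q$ in this piece is thus at most

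$$\frac{6}{5s}\cdot2\cdot702\,|U|\le702\cdot480\,\mu(U).$$

A pivot in $U$ either lies in $D_S(u,v)$ or removes $q$ from the piece containing $e$. For fixed $q$, the expected sum of $\mu(U)$ over the pieces considered is therefore at most 1. Summing over the $b$ initial separators proves Case 4.

All edges of the root fall under Case 4, which gives the proposition. □

### 3.3 Layouts of a child

Fix a split with pivot $p$ and one of its children. Write $S_K:=S\cap K$ and $Z_K:=Z\cap K$. With cuts taken in $H_K$, the function $f(A):=w(\delta(A\cup Z_K))$, $A\subseteq S_K$, is submodular.

We use the principal partition of $f$ [10]. Part (iii) below is Sidney's decomposition principle [16], whose submodular form is studied in [9]. We include a proof of the version we need.

**Proposition 4** *There are sets $Y_0\subsetneq\dots\subsetneq Y_r=S_K$, numbers $0=\tau_0<\dots<\tau_r$, and weights $\rho\ge0$ on $S_K\cup Z_K$, with $\rho=0$ on $Y_0$ and $\rho=\tau_i$ on $Y_i\setminus Y_{i-1}$, such that:*

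*(i) $w(\delta(Y_i\cup Z_K))=\rho(Y_i\cup Z_K)$ for all $i$;*

*(ii) $w(\delta(U))\ge\rho(U)$ for all $U\subseteq S_K\cup Z_K$;*

*(iii) some optimal layout of the child starts with $p$ and lists $S_K$ by nonincreasing $\rho$.*

*Proof* For $\tau\ge0$, the minimizers of $f(A)-\tau|A|$ are closed under union. Let $Y(\tau)$ be the largest. If $\tau<\tau'$, $Y=Y(\tau)$ and $Y'=Y(\tau')$, then

$$f(Y\cup Y')-f(Y')\le f(Y)-f(Y\cap Y')\le\tau'|Y\setminus Y'|,$$

so $Y\subseteq Y'$. Let $Y_0=Y(0),\dots,Y_r=S_K$ be the distinct sets that occur, and let $\tau_i$ be the infimum of the $\tau$ with $Y(\tau)=Y_i$. By continuity, both $Y_{i-1}$ and $Y_i$ are minimizers at $\tau_i$ for $i\geq1$. In particular $Y(\tau_i)=Y_i$, and the $\tau_i$ increase strictly. Define $\rho$ on $S_K$ as in the statement, and give the member of $Z_K$, if any, weight $f(Y_0)$. If $Z_K=\emptyset$, then $f(Y_0)=0$. Now (i) follows from $f(Y_i)-f(Y_{i-1})=\tau_i|Y_i\setminus Y_{i-1}|$.

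For $A\subseteq S_K$, submodularity and the minimality of $Y_{i-1}$ at $\tau_i$ give

$$f(A\cap Y_i)-f(A\cap Y_{i-1})\ge f\big((A\cap Y_i)\cup Y_{i-1}\big)-f(Y_{i-1})\ge\tau_i|A\cap (Y_i\setminus Y_{i-1})|.$$

Since $f(A\cap Y_0)\ge f(Y_0)$, summation yields $f(A)\ge f(Y_0)+\rho(A)$. This is (ii) when $Z_K\subseteq U$. Otherwise $U\subseteq S_K$, and subadditivity of cuts gives $w(\delta(U))\ge f(U\cup Y_0)-f(Y_0)\ge\rho(U)$.

For (iii), take an optimal layout, reversed if necessary so that it starts with $p$. For $y\in S_K$, let $A_y$ consist of $y$ and the later vertices of $S_K$. The net cost equals $\sum_yf(A_y)$ plus a constant. Let $Y=Y_i$, and move $Y$ behind $S_K\setminus Y$, keeping the order within both sets. This replaces $A_y$ by $A_y\cap Y$ if $y\in Y$, and by $A_y\cup Y$ otherwise. Moreover,

$$f(A_y\cap Y)-f(A_y)\le f(Y)-f(A_y\cup Y)\le-\tau_i|A_y\setminus Y|,$$

$$f(A_y\cup Y)-f(A_y)\le f(Y)-f(A_y\cap Y)\le\tau_i|Y\setminus A_y|.$$

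The sums $\sum_{y\in Y}|A_y\setminus Y|$ and $\sum_{y\notin Y}|Y\setminus A_y|$ both count the pairs in which a member of $Y$ precedes a nonmember. So the cost does not increase. Doing this for every $i$ proves (iii). □

### 3.4 Choice of the sides

We will merge the layouts of the children outwards from the pivot, in order of nonincreasing $\rho$. At each moment every child is assigned to the left or to the right, and it may change sides. This subsection treats that choice in abstract form.

There are *ordinary items* $1,\dots,N$ with weights $\rho_1\ge\dots\ge\rho_N\ge0$, and at most two *terminal items* with arbitrary nonnegative weights. Ordinary item $t$ has *time* $t$, and terminals have time $N+1$. Each item $y$ has a *colour* $c(y)$, and two terminals have different colours. The ordinary items are divided into intervals called *blocks*, on each of which colour and weight are constant.

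Some pairs of differently coloured items are *marked*. We assume that any three items of three different colours contain a marked pair, and that two terminals never form a marked pair. The *price* $\pi(y,z)$ of a pair is the weight of its later item. Let $L$ be the total price of the marked pairs.

Let $\phi_c(t)$ be the total weight of the items of colour $c$ with time at least $t$. A *schedule* gives each colour $c$ a sign $\sigma_c(t)$ at each time $t=1,\dots,N+1$. Its cost is

$$\Gamma:=\sum_{t=1}^{N}\ \sum_{\substack{c\ne c(t)\\ \sigma_c(t)=\sigma_{c(t)}(t)}}\phi_c(t)\ +\ \sum_{t=2}^{N+1}\ \sum_{c:\ \sigma_c(t)\ne\sigma_c(t-1)}t\,\phi_c(t). \tag{5}$$

**Proposition 5** *There is a schedule with $\Gamma\le139L$ that is constant on each block and, if there are two terminals, gives their colours opposite signs at time $N+1$.*

*Proof* We may assume $N\ge1$. We first construct a random schedule that ignores the blocks.

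*Construction.* For each power of two $M\le N$, including $M=1$, the times in $[M,2M)\cap[1,N]$ form an *epoch*. Let $R_M$ be the total weight of the items after this epoch, terminals included. We divide the epoch into two *phases*, omitting empty ones, and draw a *reference* item independently for each phase.

- The *early* phase consists of the times $t$ with $M\rho_t\ge R_M$. Its reference is uniform among the items $z$ with $M/2<z\le M$.
- The *late* phase consists of the remaining times. Its reference is an item $z$ after the epoch, chosen with probability $\rho_z/R_M$.

If there are terminals, time $N+1$ is a *final* phase whose reference is a terminal of largest weight. Otherwise the signs do not change at time $N+1$.

During a phase, the colour of the reference has one sign and all other colours have the opposite sign. When the colour of the reference changes from $c$ to $c'\neq c$, we achieve this by flipping all colours other than $c$ and $c'$. The condition on the terminals then holds.

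*Estimates.* Number the phases in order. Let $t_j$ be the first time of phase $j$, let $\nu_j$ be the distribution of its reference, and let $M_j$ be the value of $M$ for its epoch. For the final phase use the last epoch. Phase $j$ has at most $M_j$ times, and $t_{j+1}\le2M_j\le2M_{j+1}$. Put $\Phi(t):=\sum_c\phi_c(t)$. We claim that

$$\Phi(t)\,\nu_j(z)\le4\pi(t,z)\qquad\text{for ordinary $t$ in phase $j$ and } z\neq t, \tag{6}$$

$$\Phi(t)\,\nu_j(z)\le4\rho_z\qquad\text{for all $z$ and all } t\ge t_j, \tag{7}$$

$$\sum_jM_j\,\nu_j(z)\le5\qquad\text{for ordinary } z, \tag{8}$$

$$\sum_{j:\ t_j\le\mathrm{time}(y)}M_j\,\nu_j(z)\,\rho_y\le5\pi(y,z)\qquad\text{for marked }\{y,z\}. \tag{9}$$

Within an epoch, $\Phi(t)\le M\rho_t+R_M$. In an early phase this is at most $2M\rho_t$, while each possible reference $z$ satisfies $z\le t$ and $\nu_j(z)\le2/M$. In a late phase it is at most $2R_M$, and each possible reference is later than $t$. This proves (6). It also proves (7), because $\Phi$ is nonincreasing and the final reference $z$ satisfies $\Phi(N+1)\le2\rho_z$.

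Suppose that the late phase of epoch $M$ is nonempty and that $z\ge2M$ is ordinary. Then $R_M\ge M\rho_z$ and $R_M\ge(z-2M+1)\rho_z$, so $3R_M\ge z\rho_z$. Summing over all such $M$ gives

$$\sum_M \frac{M\rho_z}{R_M}\le\sum_M\frac{3M}{z}\le3. \tag{10}$$

An item is a possible reference of at most one early phase, which contributes at most 2 to (8). Together with (10), this proves (8).

If $y$ is later than $z$, then (9) follows from (8). Otherwise $y$ is ordinary, $z$ is later than $y$, and only late phases contribute to (9). Their terms are at most $\rho_z\,M\rho_y/R_M$. A late phase containing $y$ contributes at most $\rho_z$. The others contribute at most $3\rho_z$ in total, by (10) applied to $y$. This proves (9).

*Expected cost.* The first sum in (5) consists of terms $\rho_y$, where $y$ is later than $t$ and has a different colour but the same sign. If $z$ is the reference at time $t$, then $t,y,z$ have three different colours, so one of their pairs is marked. Each marked pair can occur in two orders.

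- The terms with $\{t,y\}$ marked total at most $L$.
- Those with $\{t,z\}$ marked have expected total at most $8L$, by (6).
- Those with $\{y,z\}$ marked have expected total at most $10L$, by (9).

The second sum consists of terms $t_{j+1}\rho_y$ with $\mathrm{time}(y)\ge t_{j+1}$. Here $y$ and the references $z,z'$ of phases $j,j+1$ have three different colours. By (9), the terms with $\{y,z\}$ marked have expected total at most $20L$, and so do those with $\{y,z'\}$ marked. A fixed ordered marked pair $(z,z')$ contributes in expectation at most

$$\sum_j2M_j\,\Phi(t_{j+1})\,\nu_j(z)\,\nu_{j+1}(z')\le40\,\pi(z,z').$$

For this bound, apply (7) to the later of the two items and (8) to the earlier one, which is ordinary. These terms total at most $80L$. Altogether $\mathbb E\Gamma\le(19+40+80)L=139L$.

*Blocks.* Take a schedule and a block $[t',t'']$. Choose $\tau$ uniformly in the block, and use the signs of time $\tau$ throughout the block. The expectation of the first sum in (5) is unchanged, because $\phi_c$ is constant on the block for every colour $c$ other than the block's own.

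A sign change at time $t\in[t',t''+1]$ is moved to $t'$ if $\tau\ge t$, and to $t''+1$ otherwise. Its expected new time is $t$. On $[t',t''+1]$ the function $\phi_c$ is affine and nonincreasing, so $t\phi_c(t)$ is concave. By Jensen's inequality, the expected second sum does not increase. Cancellations between changes, and changes moved to time 1, only reduce it. Treating the blocks one after another completes the proof. □

### 3.5 Merging the children

**Proposition 6** *The value of a piece is at most the sum of the values of its children plus 139 times the charge of its split.*

*Proof* Fix the weights $\rho$ and the layout given by Proposition 4 for each child. If a child inherits a hub $z\in Z$, then $z$ is a terminal item, and we call $Y_0\cup\{z\}$ the *tail* of that child. All vertices of $S\setminus\{p\}$ outside the tails are ordinary items. The colour of an item is its class in $\mathcal P_p$. A block consists of all ordinary items with a given colour and weight. We number the ordinary items by nonincreasing weight, keeping each block consecutive and in the order of its child's layout.

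Mark a pair of differently coloured items if one of them is ordinary and separates the other from $p$. Suppose that three items of different colours contain no marked pair. Each ordinary one among them has the other two in the same class as $p$, and so does not separate them. A terminal does not separate the other two either, because it is a hub. This contradicts the definition of a separator system. Hence Proposition 5 applies.

We next bound $L$. If an ordinary item $k$ separates an item $y$ from $p$, then $\pi(k,y)\le\rho_y$. For a child whose class $K$ does not contain $k$, let $U$ be the set of vertices of $S_K\cup Z_K$ that $k$ separates from $p$. Every edge of $H_K$ in $\delta(U)$ has $k$ as a lost separator, and these edges weigh at least $\rho(U)$ by Proposition 4(ii). Summing over $k$ and $K$ gives

$$L\le\sum_K\ \sum_{e\in H_K}w_e|B_{S\setminus K}(e)|. \tag{11}$$

Take the schedule of Proposition 5 and read its signs as left and right. Start with $p$. For $t=1,\dots,N$, append item $t$ at the end indicated by $\sigma_{c(t)}(t)$. Finally append each tail, vertex by vertex in its child's order, at the end indicated by its colour at time $N+1$. The hubs are now at the ends, so this is a layout of the piece.

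Let $u,u'$ be consecutive vertices in the layout of the child of colour $c$, and let $t'\le t''$ be their times. Here $p$ has time 0 and all tail vertices have time $N+1$. If $u$ and $u'$ lie in the same block or tail, they remain adjacent. Otherwise, the vertices from $u'$ onwards form a set $Y_i\cup Z_K$. By Proposition 4(i), the edges of the child passing over this gap have total weight $\phi_c(t)$, for every $t\in(t',t'']$.

To count the vertices now between $u$ and $u'$, follow the end of the growing layout that is assigned to colour $c$. It moves past item $t\in(t',t'')$ when $\sigma_c(t)=\sigma_{c(t)}(t)$, and no such item has colour $c$. When $\sigma_c$ changes at a time $t\in(t',t'']$, it moves past the $t$ vertices placed so far. Every vertex between $u$ and $u'$ is passed in one of these two ways.

The new length of an edge of a child is at most the sum of the new distances between the consecutive pairs it spans. Comparing with (5), the total net cost of the graphs $H_K$ in the merged layout is at most the sum of the children's values plus $\Gamma$.

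It remains to return to $H$. A discarded edge has at most $|S|$ vertices between its ends. For a rerouted edge $uv$, every vertex other than $p$ between $u$ and $v$ lies between $u$ and $p$ or between $p$ and $v$. The first two kinds of charge cover these corrections. By (11), $\Gamma\le139L$ is at most 139 times the third kind. □

*Proof of Proposition 1* Apply Proposition 6 at every split. For every outcome of the pivots, $\mathrm{NET}(G,w)$ is at most 139 times the total charge. Take expectations, apply Proposition 3, and note that $139\cdot702\cdot481<5\cdot10^7$. □

## 4 The overall bound and its tightness

### 4.1 The upper bounds

We use the following theorem of Conroy and Filtser [7, Theorem 2], which sharpens [13]. There are absolute constants $c_0,\gamma_0>0$ with this property. For every graph with positive edge lengths and no $K_h$ minor, and every $\Delta>0$, there is a random partition of the vertices such that:

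- any two vertices in the same class are at distance at most $\Delta$ in the graph;
- for $0\le\gamma\le\gamma_0$, each ball of radius $\gamma\Delta$ lies within one class with probability at least $e^{-c_0\gamma\log h}$.

In particular, an edge of length $\ell$ has its ends in different classes with probability at most $\beta\ell/\Delta$, where $\beta:=\max\{c_0\log h,1/\gamma_0\}$. This consequence extends to nonnegative lengths by contracting the edges of length zero. It extends to disconnected graphs by treating the components separately.

*Proof of Theorem 1* (a) Let $x$ be an optimal binary solution. Besides $\{k\}$, let $\mathcal P_k$ consist of the classes of the relation $d_k(i,j)=0$. By (2), these partitions form a separator system. If $k\in B_V(ij)$ for an edge $ij$, then $x_{ikj}=1$. Proposition 1 gives the claim.

(b) Let $x$ be an optimal fractional solution. For each $k$, apply the decomposition theorem with $\Delta=1/4$ to $G\setminus k$ with lengths $x_{ikj}$, and add the class $\{k\}$. If none of $i,j,k$ separated the other two, the left-hand side of (2) would be at most $3/4$. So every outcome is a separator system. Moreover, $\Pr[k\in B_V(ij)]\le4\beta x_{ikj}$. Taking expectations in Proposition 1 gives

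$$\mathrm{NET}(G,w)\le2\cdot10^8\,\beta\cdot\mathrm{LP}(G,w). \qquad\square$$

### 4.2 The lower bound

We recall the other constraints of [4]. The *triangle equations* concern only triangles of $G$. A *feasibility inequality* requires $x$ to have $\ell_1$-distance at least 1 from a given binary vector that is not an arrangement. The *cycle inequalities* are

$$\sum_{ij\in F}x_{ikj}-\sum_{ij\in Q\setminus F}x_{ikj}\le|F|-1, \tag{12}$$

where $Q$ is a cycle of $G\setminus k$ and $F\subseteq Q$ has odd size. Those with $|F|=1$ are the *path inequalities*. Finally, all *star* and *projected star inequalities* follow from

$$\sum_{i\in W}\ \sum_{j\in W\setminus\{i\}}d_j(a,i)\ge\Big\lfloor\frac{(|W|-1)^2}{4}\Big\rfloor\qquad(a\in V,\ W\subseteq V\setminus\{a\}). \tag{13}$$

As for multicommodity flow relaxations [14], the bad instances are expanders.

*Proof of Theorem 2* Subdivide every edge of a cubic expander [11] once. For every large $h$, this gives a bipartite graph $G$ of maximum degree 3 with $h/2\le n<h$, in which $|\delta(U)|\ge\varepsilon|U|$ whenever $|U|\le n/2$. Here $\varepsilon>0$ is an absolute constant. The graph has no $K_h$ minor. Summing over the prefixes of an arrangement gives $\mathrm{LA}(G)-m=\Omega(n^2)$.

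Put $r:=\lfloor\frac14\log_2n\rfloor$. For $ikj\in T$, let $t$ be the number of edges on a shortest path in $G$ from $k$ to $\{i,j\}$, and set

$$x_{ikj}:=\frac{\min\{r,\ \max\{1,\,2r-t\}\}}{2r}.$$

All values lie in $[\frac1{2r},\frac12]$. The value is $\frac12$ for $t\le r$ and $\frac1{2r}$ for $t\ge2r$. For each edge, at most $2^{2r+1}\le2\sqrt n$ vertices have $t<2r$. Hence the sum of $m$ and all the variables is $O(n^2/\log n)$, as required.

There are no triangle equations, since $G$ is bipartite. The feasibility inequalities hold because $|T|/(2r)\ge1$. For $|F|\ge3$, (12) follows from $x\le\frac12$. For $|F|=1$, consider the two edges of $Q$ adjacent to the edge of $F$. The value of the first is smaller than that of the edge of $F$ by at most $\frac1{2r}$, and the value of the second is at least $\frac1{2r}$. This gives (12).

For the remaining constraints, we show that all distinct $a,i,j$ satisfy

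$$\max\{d_j(a,i),\ d_i(a,j)\}\ge\tfrac12. \tag{14}$$

If every path from $a$ to $i$ has at least $r$ edges, then $d_j(a,i)\ge\frac12$. Otherwise every edge of $G\setminus i$ at $a$ has length $\frac12$, so $d_i(a,j)\ge\frac12$.

By (14), at most one of the three terms in (2) is below $\frac12$, so (2) holds. Summing (14) over the pairs in $W$ shows that the left-hand side of (13) is at least $|W|(|W|-1)/4$, so (13) holds too. □

### 4.3 Concluding remarks

Up to a constant factor, the projected triangle inequalities account for the whole worst-case strength of the relaxation of [4] on graphs with no $K_h$ minor. This agrees with the experiments there, in which these inequalities were essential and further families changed little.

We have not optimized the constants, and they are far too large to explain why the bound is so often exact on the benchmark. We leave open the best constant in Theorem 1(a) and the exact worst-case gap on planar graphs.
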